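# What Resets Can Control: A Dichotomy for Elliptic Contact-Based Stochastic Hybrid Systems on Bounded Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much authority a controller has over a diffusion if it can only choose the law from which the state restarts after hitting a guard. The diffusion is uniformly elliptic with smooth coefficients, and the guard is the boundary of a bounded Lipschitz domain of dimension at least two. Any reset law that keeps some positive distance from the guard is allowed. We prove a dichotomy governed by the ratio of the mean flight time to the principal Dirichlet eigenfunction. If the ratio is bounded, one certificate is compatible with all reset policies, and the exponential mixing rates of all memoryless reset kernels lie in a compact subinterval of $(0,\infty)$. If it is unbounded, memoryless kernels achieve arbitrarily small and arbitrarily large rates, and a time-dependent policy steers the mass that has touched the guard arbitrarily close to any density. For Brownian motion in a planar polygon, the first case holds exactly when all interior angles exceed $\pi/2$. Thus a regular pentagon has a speed limit and a square has none. For every plant in the class, the speed limit disappears if a finite-state controller may hold the state at the guard before releasing it.

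## I. INTRODUCTION

A contact-based stochastic hybrid system diffuses without input until it meets a guard, and then restarts from a law selected by the controller. Xia and Cosner [1] recently gave supermartingale certificates for this class. A certificate shows that a declared reset policy meets a reach-avoid specification. Behind this lies a more basic question: what can be achieved through resets at all?

We study three tasks: keeping the state out of an unsafe set, prescribing its law at a given time, and making it forget its initial condition quickly. The third is stabilization in law, and it is the hardest to analyze, for three reasons. (1) The closed-loop generator is not self-adjoint and has a nonlocal boundary condition, so a slow open-loop mode need not leave a slow closed-loop mode. (2) Estimates based on dwell times depend on the distance by which resets clear the guard, and are not uniform over controllers. (3) A reset kernel is a probability law, so the large signed gains of pole placement are unavailable.

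For uniformly elliptic flows in bounded Lipschitz domains, with freely chosen reset laws, one number $\Theta$ decides the qualitative answer for all three tasks. It compares the mean duration of a flight with the chance that the flight leaves the vicinity of the guard. If $\Theta<\infty$, the noise carries the state into the interior whatever the controller does. If $\Theta=\infty$, the controller can hold the state near the guard and use the landing point as memory.

The paper makes three contributions for this class. First, we bound the mixing rate uniformly over reset kernels when $\Theta<\infty$, and by a logarithm of the inverse reset margin in general. The proof combines a policy-independent certificate with a trace inequality. Second, we show that a finite-state controller that may wait at the guard achieves arbitrarily large rates. It removes the slow poles by a correction small enough to keep all probabilities positive. Third, we show that instantaneous memoryless resets can imitate this controller when $\Theta=\infty$. This gives the dichotomy, which we make explicit for polygons.

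### A. Related Work

*Certificates for hybrid systems.* Guard-triggered random resets belong to the general model of [2]. Our policy-independent certificates satisfy the flow and jump inequalities of [1] for all kernels at once. Lemma 1 is a uniform version of the settling bound proved there.

*Diffusions with jumps from the boundary.* Exponential ergodicity for a fixed kernel, and its relation to the spectral gap, are due to Grigorescu and Kang [3] and Ben-Ari and Pinsky [4]. For Brownian motion on an interval, the range of the gap as the kernel varies is studied in [5], [6]. Boundaries that hold the state before a jump appear in [7], and one-dimensional ergodic control with resetting boundaries in [8]. In dimension two or more, we know of no earlier upper bound on the gap that is uniform over kernels, and of no domain where it was shown to be unbounded.

*Exit times near rough boundaries.* Mean exit times are compared with Green functions and hitting probabilities in [9], [10], where the right angle already appears as a threshold. A related condition is used for non-explosion and ergodicity in [11], and our lower bound on the rate is in that spirit. The new point is that this condition decides whether the rate can be made arbitrarily large.

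*Positive systems and stabilization.* Nonnegativity of traces is the classical obstruction to prescribing the spectrum of a nonnegative matrix. Boyle and Handelman [12] showed how much freedom remains when states may be added, and both ideas motivate our proofs. We also borrow the use of zero-free characteristic functions from strong stabilization [13], and the realization of delays by exponential phases from the theory of phase-type laws [14].

## II. PROBLEM FORMULATION

The flow set is a domain $D\subset\mathbb R^l$, the guard is $\Gamma=\partial D$, and the system is

$$
\begin{cases}
dx_t=f(x_t)\,dt+g(x_t)\,dW_t, & x_t\in D,\\
x^+\sim Q(\cdot\mid x^-), & x^-\in\Gamma .
\end{cases}
$$

We write $\varrho(x)=\operatorname{dist}(x,\Gamma)$ and $\|\mu\|=\sup_B|\mu(B)|$, and identify densities with measures. The constants $c,C>0$ depend only on the plant $(D,f,g)$ unless stated otherwise.

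### A. Executions and operators

The generator of the flow is $\mathcal LV=\nabla V\cdot f+\frac12\operatorname{tr}(gg^\top\nabla^2V)$. A *flight* is the diffusion run until its first contact. It has duration $\tau$, landing point $x_\tau^-$ and mean duration $\bar\tau(x)=\mathbb E_x[\tau]$. The diffusion killed at $\tau$ has transition density $p_t(x,y)$, and $P_t^*\rho=\int\rho(x)p_t(x,\cdot)\,dx$.

A *policy* draws each post-jump state from a law that depends measurably on the time and on the whole past. It has *margin* $\delta$ if always $\varrho(x^+)\ge\delta$. Every policy is required to have some positive margin, as in case (i) of assumption (B1) in [1]. Each flight after a reset then lasts a fixed time with probability bounded below, so executions are non-Zeno.

A *reset kernel* $Q$ is a policy that depends on $x^-$ alone. It defines a Markov semigroup $P^Q_t$ on $D$. The function

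$$
d_Q(t)=\sup_{x,x'\in D}\|P_t^Q(x,\cdot)-P_t^Q(x',\cdot)\|
$$

is submultiplicative, so the *mixing rate*

$$
\gamma(Q)=\lim_{t\to\infty}\frac{-\log d_Q(t)}{t}=\sup_{t>0}\frac{-\log d_Q(t)}{t} \tag{1}
$$

is well defined. For smooth domains and continuous kernels it is the spectral gap [4].

### B. Problem statement

**Problem 1 (Authority of resets).** Determine the plants for which $\sup_Q\gamma(Q)=\infty$. Determine also those for which policies can approximately prescribe the law of $x_T$, apart from the part $p_T(x_0,\cdot)$ that has not met the guard.

### C. Assumptions

**Assumption 1.** $D$ is a bounded connected Lipschitz domain and $l\ge2$. The coefficients $f,g$ are smooth on $\mathbb R^l$ and bounded with all their derivatives, and $gg^\top$ is uniformly positive definite.

Assumption 1 is in force throughout. We use the following published facts.

**(F1)** The density $p_t$ is positive and continuous, and $P_t^*$ is a compact, strongly continuous semigroup on $L^2(D)$. Its generator has an eigenvalue $-\lambda_1<0$ and no eigenvalue of larger real part. There are a function $\phi>0$ with $\max\phi=1$ and $\mathcal L\phi=-\lambda_1\phi$, vanishing on $\Gamma$, and a probability density $q>0$ with $P_t^*q=e^{-\lambda_1t}q$. For each $t>0$ [15],
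$$C_t^{-1}\phi(x)q(y)\le p_t(x,y)\le C_t\,\phi(x)q(y).$$
Also $\int_Dp_t(x,x)\,dx\to\infty$ as $t\to0$, by the interior lower bound of [16].

**(F2)** $\mathcal L\bar\tau=-1$, and for some $0<\alpha\le1\le a$,
$$c\varrho^{a}\le\phi\le\lambda_1\bar\tau\le C\varrho^{\alpha}.$$
These bounds come from Harnack chains, the maximum principle and the boundary Hölder estimate [17].

**(F3)** Let $h_1\ge0$ and $h_2>0$ solve $\mathcal Lh=0$ in $D$ near $z\in\Gamma$ and vanish continuously on $\Gamma$ near $z$. Then $h_1/h_2$ is bounded near $z$ [18]. Since $l\ge2$, a flight lands at any given point with probability zero.

**(F4)** A compactly supported solution of $\mathcal L^*\rho=s\rho$ on $\mathbb R^l$ vanishes identically [19].

**(F5)** For a compact operator $R$ on a complex Banach space, let $a_n(R)$ be its distance from the operators of rank less than $n$. Its eigenvalues, with multiplicity, satisfy $\sum_n|\mu_n|^m\le C_m\sum_na_n(R)^m$ for each $m>0$ [20].

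The process $\phi(x_t)$ is a supermartingale during a flight. Together with (F1), this gives, for compact $K\subset D$ and $h>0$,

$$
\mathbb P_x[\text{the flight meets }K]\le C_K\phi(x),\qquad
\mathbb E_x[e^{\lambda_1\tau/2};\,\tau>h]\le C_h\phi(x). \tag{2}
$$

## III. A DICHOTOMY FOR CONTROL THROUGH CONTACTS

**Definition 1 (Holding index).** Set

$$
\Theta_\delta=\sup_{\varrho(x)\ge\delta}\frac{\lambda_1\bar\tau(x)}{\phi(x)},\qquad
\Theta=\sup_{x\in D}\frac{\lambda_1\bar\tau(x)}{\phi(x)}\in[1,\infty].
$$

**Definition 2 (Policy-independent certificate).** This is a nonnegative $V\in C(\bar D)\cap C^2(D)$ such that $\mathcal LV\le-1$ outside some compact target $\mathcal X_t\subset D$, and $V(x)\le V(z)$ for all $x\in D$, $z\in\Gamma$.

The last condition says that every reset policy is compatible with $V$ in the sense of [1].

**Theorem 1 (Dichotomy).** *Let Assumption 1 hold.*

*(I) If $\Theta<\infty$, then:*

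- *(a) a policy-independent certificate exists;*
- *(b) $0<\inf_Q\gamma(Q)\le\sup_Q\gamma(Q)<\infty$;*
- *(c) there is $c>0$ such that the law of $x_T$ dominates $cq$, for every policy, every $x_0\in D$ and every $T\ge2$.*

*(II) If $\Theta=\infty$, then:*

- *(a) no policy-independent certificate exists;*
- *(b) $\inf_Q\gamma(Q)=0$ and $\sup_Q\gamma(Q)=\infty$;*
- *(c) for all $T,\varepsilon>0$ and every probability density $\mu$ on $D$, some policy puts the law of $x_T$ within $\varepsilon$ of $p_T(x_0,\cdot)+\mathbb P_{x_0}[\tau\le T]\,\mu$ in total variation, for all $x_0\in D$.*

**Corollary 1 (Safety).** *Let $\mathcal X_u\subset D$ be a closed ball. If $\Theta<\infty$, the probability of avoiding $\mathcal X_u$ on $[0,T]$ decays exponentially in $T$, uniformly over policies. If $\Theta=\infty$, its supremum over reset kernels equals the probability that the first flight avoids $\mathcal X_u$ up to time $T\wedge\tau$.*

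The two statements about $\sup_Q\gamma(Q)$ rest on the next two theorems, which hold for either value of $\Theta$.

**Theorem 2 (Speed limit).** *Under Assumption 1, every reset kernel with margin $\delta$ satisfies*

$$
\gamma(Q)\le C(1+\log\Theta_\delta)\le C'\log(2+1/\delta).
$$

**Definition 3 (Stance controller).** A stance controller consists of a finite set $\mathcal M$ of modes, a rate $\omega>0$, a Borel map $J:\Gamma\to\mathcal M$, and laws $\Lambda_m$ on $\mathcal M\cup D$ for $m\in\mathcal M$. A contact at $z$ starts a *phase* in mode $J(z)$. A phase lasts an exponential time of rate $\omega$. A phase in mode $m$ ends with a draw from $\Lambda_m$, which starts either another phase or a flight. The closed loop $y_t$ is a Markov process on $D\cup\mathcal M$.

**Theorem 3 (No speed limit with stance).** *Under Assumption 1, for every $\gamma>0$ there are a stance controller, a law $\pi$ and a constant $C_\gamma$ such that $\|\mathrm{Law}(y_t)-\pi\|\le C_\gamma e^{-\gamma t}$ for all $t\ge0$ and all $y_0\in D\cup\mathcal M$.*

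**Remark 1 (Scope).** Theorem 1(I) and Theorem 2 remain true when actuator limits restrict the available kernels. The constructive results use the free choice of reset laws. Their rates are asymptotic, and we do not estimate the prefactors. By Theorem 2, a kernel with a large rate must have a margin exponentially small in that rate. Degenerate noise, as in case (ii) of [1], is not covered.

### A. The speed limit

Let $K_\eta=\{\phi\ge\eta\}$, and let $\psi_\eta$ be the first time at which the execution is in $K_\eta$.

**Lemma 1 (Uniform settling).** *Let a policy have margin $\delta$, and let $\Theta_\delta\le\theta<\infty$ and $0<\eta\le1/(4\theta)$. Then $\mathbb E_x[\psi_\eta]\le C\theta\eta^{\alpha/a}$ for all $x\in D$.*

*Proof.* Put

$$
U=2\theta\phi-\lambda_1\bar\tau. \tag{3}
$$

This function vanishes on $\Gamma$ and is nonnegative on $\{\varrho\ge\delta\}$. Outside $K_\eta$ we have $U\le2\theta\eta$ and $\mathcal LU=\lambda_1(1-2\theta\phi)\ge\lambda_1/2$. For a flight from $x\notin K_\eta$ with $\varrho(x)\ge\delta$, Dynkin's formula therefore gives

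$$
\mathbb E_x[\tau\wedge\psi_\eta]\le\frac{4\theta\eta}{\lambda_1}\,\mathbb P_x[\psi_\eta<\tau].
$$

Apply this at every reset before $\psi_\eta$ and sum. At most one of these flights meets $K_\eta$, so together they contribute at most $4\theta\eta/\lambda_1$ to $\mathbb E_x[\psi_\eta]$. The first flight contributes nothing if it starts in $K_\eta$. Otherwise it contributes at most $\bar\tau(x)\le C\eta^{\alpha/a}$, by (F2). ∎

Let $R_\lambda=\int_0^\infty\lambda e^{-\lambda t}P_t^Q\,dt$, acting on the bounded complex Borel functions on $D$ with the supremum norm.

**Lemma 2 (Uniform compactness).** *There is $\kappa>0$, depending only on the plant, such that $a_n(R_\lambda)\le C\lambda\Theta_\delta\,n^{-\kappa}$ for all $n\ge1$, all $\lambda\ge1$ and all kernels with margin $\delta$.*

*Proof.* Put $\theta=\Theta_\delta$ and let $\eta\le1/(4\theta)$. Let $|w|\le1$ and $v=R_\lambda w$, so that $|v|\le1$. The strong Markov property at the exit times of balls in $D$ shows that $v$ is a strong solution of $\mathcal Lv=\lambda(v-w)$ in $D$. The interior gradient estimate [17] gives $|\nabla v|\le C\lambda/\varrho$.

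By (F2), $\varrho\ge c\eta^{1/\alpha}$ on $K_\eta$. Split $K_\eta$ into at most $C\eta^{-l(1+1/\alpha)}$ Borel cells of diameter at most $\frac c2\eta^{1+1/\alpha}$. On each cell $v$ oscillates by at most $C\lambda\eta$. Choose a point in each cell, and let $[x]$ be the chosen point of the cell containing $x$.

The strong Markov property at $\psi_\eta$ gives
$$|v(x)-\mathbb E_x[v(x_{\psi_\eta})]|\le2\lambda\,\mathbb E_x[\psi_\eta].$$
By Lemma 1, the operator $w\mapsto\mathbb E_x[(R_\lambda w)([x_{\psi_\eta}])]$ is thus within $C\lambda\theta\eta^{\alpha/a}$ of $R_\lambda$. Its rank is at most the number of cells. For $\eta\in(1/(4\theta),1]$, the zero operator satisfies the same error bound. Expressing $\eta$ through the rank proves the claim. ∎

*Proof of Theorem 2.* Put $\theta=\Theta_\delta$. Fix an integer $m_0>1/\kappa$, and fix $t_0\le1$ such that $\int p_t(x,x)\,dx\ge4$ for $t\le2t_0$. Let $m>m_0$ be an integer, set $\lambda=m/t_0$, and suppose that $\gamma(Q)>\lambda$. We show that this forces $m\le C(1+\log\theta)$.

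*Step 1 (spectral radius).* Choose $\gamma\in(\lambda,\gamma(Q))$. The power $R_\lambda^k$ averages $P_t^Q$ over a Gamma law of shape $k$ and rate $\lambda$. Hence its norm on functions modulo constants is $O((\lambda/(\lambda+\gamma))^k)$. On this quotient, the spectral radius of $R_\lambda$ is less than $1/2$.

*Step 2 (stochastic matrices).* By Lemma 2, the image of the unit ball under $R_\lambda$ is totally bounded. So there is a sequence of finite Borel partitions of $D$ along which both the cell diameters and the oscillations of these functions on cells tend uniformly to zero. Let $\Pi$ replace a function by its Lebesgue average on each cell, or by its value at a chosen point if the cell is null. Then $\Pi R_\lambda\to R_\lambda$ in norm.

On functions that are constant on cells, $\Pi R_\lambda$ acts as a stochastic matrix $S$. The spectral radius is upper semicontinuous. By Step 1, far enough along the sequence, all eigenvalues of $S$ except a simple eigenvalue $1$ have modulus at most $1/2$. Since $a_n(\Pi R_\lambda)\le a_n(R_\lambda)$, (F5) and Lemma 2 give

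$$
\operatorname{tr}S^m\le1+C\,2^{-(m-m_0)}(\lambda\theta)^{m_0}. \tag{4}
$$

*Step 3 (paths without contact).* The kernel of $R_\lambda$ dominates $r(x,y)\,dy$, where $r=\int_0^\infty\lambda e^{-\lambda t}p_t\,dt$ is lower semicontinuous. Let $\bar r$ be the average of $r$ over products of cells. All entries of $S$ are nonnegative, so

$$
\operatorname{tr}S^m\ge\int_{D^m}\bar r(x_1,x_2)\cdots\bar r(x_m,x_1)\,dx .
$$

Along the sequence, $\liminf\bar r\ge r$ almost everywhere. Fatou's lemma and the Chapman–Kolmogorov equation yield

$$
\liminf\operatorname{tr}S^m\ge\int_0^\infty\frac{\lambda^mt^{m-1}e^{-\lambda t}}{(m-1)!}\int_Dp_t(x,x)\,dx\,dt\ge2 .
$$

The last inequality holds because this Gamma law has mean $t_0$, and so gives mass at least $1/2$ to $[0,2t_0]$.

*Step 4 (conclusion).* Comparison with (4) gives $2^m\le C(m\theta)^{m_0}$, hence $m\le C(1+\log\theta)$. For the next larger integer $m$ we must therefore have $\gamma(Q)\le m/t_0$. Finally, $\Theta_\delta\le C\delta^{-a}$ by (F2). ∎

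### B. Stance removes the speed limit

One phase has Laplace transform $\zeta=\omega/(s+\omega)$, and we use $s$ and $\zeta$ as linked variables. The next lemma removes poles with a feedback that is arbitrarily small on a disc that does not contain them.

**Lemma 3 (Pole removal).** *Let $(A_0,G)$ be a real observable pair. Let $\omega,r>0$ satisfy $r|1+\sigma/\omega|<1$ for every eigenvalue $\sigma$ of $A_0$. For every $\varepsilon>0$ there is a real matrix polynomial $K$ with $K(0)=0$ and $\max_{|\zeta|\le r}|K(\zeta)|\le\varepsilon$ such that*

$$
\det\big(sI-A_0-K(\zeta)G\big)\ne0\qquad\text{for }0<|\zeta|\le2 .
$$

*Proof. Step 1 (scalar blocks).* Let $G_1,\dots,G_k$ be the rows of $G$. Let $E_j$ be the largest $A_0$-invariant subspace annihilated by $G_1,\dots,G_j$. Then $E_0$ is the whole space and $E_k=0$.

The map induced by $A_0$ on $E_{j-1}/E_j$ is observable through $G_j$. Let $n_j$ be the dimension of this quotient and $\chi_j$ the characteristic polynomial of the map. If $n_j\ge1$, choose $b_j\in E_{j-1}$ with $G_jA_0^hb_j=0$ for $h<n_j-1$ and $G_jA_0^{n_j-1}b_j=1$. On the quotient, $G_j(sI-A_0)^{-1}b_j=1/\chi_j(s)$.

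Take the $j$th column of $K$ to be $-k_j(\zeta)b_j$ for a scalar polynomial $k_j$, and zero if $n_j=0$. Then $sI-A_0-KG$ preserves every $E_j$, and its determinant is

$$
\prod_{j:\,n_j\ge1}\big(\chi_j(s)+k_j(\zeta)\big).
$$

*Step 2 (zero-free approximation).* Write $\chi_j(s)=(\omega/\zeta)^{n_j}P_j(\zeta)$. Then $P_j$ is a product of factors $1-(1+\sigma/\omega)\zeta$. It is real, satisfies $P_j(0)=1$, and has no zero in $|\zeta|\le r$.

Let $\ell$ be a Taylor polynomial of $\log P_j$ of high degree. The entire function $e^{\ell}$ has no zeros, equals $P_j+O(\zeta^{n_j+1})$, and is as close to $P_j$ on $|\zeta|\le r$ as we wish. A Taylor polynomial $\tilde P_j$ of $e^\ell$ of sufficiently high degree keeps the last two properties and has no zero in $|\zeta|\le2$. Set

$$
k_j=(\omega/\zeta)^{n_j}(\tilde P_j-P_j).
$$

This is a real polynomial that vanishes at $0$, and it is small on $|\zeta|\le r$ by the maximum principle. Moreover $\chi_j+k_j=(\omega/\zeta)^{n_j}\tilde P_j$. ∎

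*Proof of Theorem 3.* We may assume $\gamma>\lambda_1$. Constants in this proof may depend on $\gamma$, and $\mathbf 1$ denotes a column of ones.

*Step 1 (slow modes).* Take the generalized eigenfunctions of the generator of $P_t^*$ with eigenvalues in $\operatorname{Re}s\ge-\gamma$. Let $\mathcal V$ be the real span of their real and imaginary parts. It has finite dimension $n$ and contains $q$. The functions $p_1(x,\cdot)$ are bounded in $L^2$, uniformly in $x$. Spectral decomposition thus gives $\gamma_1>\gamma$ and a bounded family $\rho_x\in\mathcal V$ with

$$
\|p_t(x,\cdot)-P_t^*\rho_x\|_{L^1}\le Ce^{-\gamma_1t},\qquad t>0. \tag{5}
$$

Since $\mathcal V=P_1^*\mathcal V$, (F1) bounds each element of $\mathcal V$ in modulus by a multiple of $q$. So $\mathcal V$ has a basis of probability densities $\nu_1,\dots,\nu_n$ with average $q$: take the vertices of a small simplex centered at $q$ in the hyperplane of unit mass. In this basis $P_t^*$ is a matrix $e^{tA}$, and $q$ has coordinates $\mathbf e=\mathbf 1/n$.

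*Step 2 (contacts observe the slow modes).* The signed landing laws of the elements of $\mathcal V$ form a finite-dimensional space. Choose a Borel partition $\Gamma_1,\dots,\Gamma_k$ of $\Gamma$ such that only the zero element of this space gives mass zero to every cell. Put

$$
H_{ji}=\mathbb P_{\nu_i}[x_\tau^-\in\Gamma_j],\qquad G=-HA .
$$

For an initial density with coordinates $\xi$, the mass that lands in $\Gamma_j$ after time $t$ is $(He^{tA}\xi)_j$. So $G\xi$ is the vector of contact rates, and $\mathbf 1^\top G=-\mathbf 1^\top A$.

Suppose that $A\xi=s\xi$ and $G\xi=0$. Since $s\neq0$, we get $H\xi=0$, so $\rho=\sum_i\xi_i\nu_i$ has zero landing law. For $w\in C_c^\infty(\mathbb R^l)$, Dynkin's formula gives

$$
-\int w\rho=\int_0^\infty e^{st}dt\int\rho\,\mathcal Lw=-\frac1s\int\rho\,\mathcal Lw .
$$

Thus $\rho$, extended by zero, solves $\mathcal L^*\rho=s\rho$ on $\mathbb R^l$. By (F4), $\xi=0$, so $(A,G)$ is observable.

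Set $\beta=\lambda_1/2$ and $A_0=A-\beta\mathbf e\mathbf 1^\top$. Since $A\mathbf e=-\lambda_1\mathbf e$, this change only moves the eigenvalue $-\lambda_1$ to $-\lambda_1-\beta$. The spectrum of $A_0$ therefore lies in $\operatorname{Re}s\le-2\beta$. If $A_0\xi=s\xi$ with $\xi\neq0$ and $G\xi=0$, multiplication by $\mathbf 1^\top$ gives $(s+\beta)\mathbf 1^\top\xi=0$. Then $\mathbf 1^\top\xi=0$ and $A\xi=s\xi$, which we have just excluded. So $(A_0,G)$ is observable too.

*Step 3 (the controller).* Choose $\omega\ge2\gamma$ so large that, with $p=\beta/\omega$, every eigenvalue of $A_0$ satisfies $|1+\sigma/\omega|<1-p$. Apply Lemma 3 with some $r>1/(1-p)$, and write $K=\sum_{h=1}^NK_h\zeta^h$. By Cauchy's estimates, we can make $\sum_h|K_h|(1-p)^{-h}$ as small as we wish. Define

$$
b=\frac{p\zeta}{1-(1-p)\zeta}=\frac{\beta}{s+\beta},\qquad
F=K+b\,\mathbf e\,(\mathbf 1^\top-\mathbf 1^\top K).
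$$

With $K_h=0$ for $h>N$, the coefficient of $\zeta^h$ in $F$ is, for $h\ge1$,

$$
F_h=K_h+p(1-p)^{h-1}\mathbf e\Big(\mathbf 1^\top-\sum_{h'<h}(1-p)^{-h'}\mathbf 1^\top K_{h'}\Big).
$$

For small enough $K$, all these matrices have positive entries. Also $\mathbf 1^\top F(1)=\mathbf 1^\top$. Hence the following rule is well defined: after a contact in $\Gamma_j$, with probability $(F_h)_{ij}$, wait $h$ phases and then release the state with law $\nu_i$.

For $h>N$, the matrix $F_h$ is $p(1-p)^{h-1}\mathbf e$ times a fixed row vector. So after $N$ phases without release, the remaining number of phases is geometric and the release law is $q$, whatever $j$ was. The rule is therefore a stance controller. Its modes are the pairs $(j,h)$ with $h\le N$, visited in order of increasing $h$, and one further mode that releases with law $q$ at rate $\beta$.

*Step 4 (closed loop).* Start at $x\in D$. All releases lie in $\mathcal V$, so the law of $y_t$ on $D$ has the form

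$$
p_t(x,\cdot)-P_t^*\rho_x+\sum_i\xi_i(t)\nu_i,
$$

where $\xi(0)$ is the coordinate vector of $\rho_x$. Let $X(t)$ consist of $\xi(t)$ and the probabilities of the modes. Then

$$
dX=\mathcal AX\,dt+\epsilon(dt).
$$

Here $\mathcal A$ couples $(A,G)$ to the mode dynamics, and the vector measure $\epsilon$ records the first contacts of the signed initial law $\delta_x-\rho_x$. By (5), the variation of $\epsilon$ on $(t,\infty)$ is at most $Ce^{-\gamma_1t}$. Conservation of mass gives $\mathbf 1^\top\mathcal A=0$ and $\mathbf 1^\top(X(0)+\epsilon([0,\infty)))=1$. A start in a mode is the same, with no remainder and $\epsilon=0$.

The mode dynamics are triangular and have transfer function $F$. Taking a Schur complement,

$$
\det(sI-\mathcal A)=(s+\omega)^{kN}(s+\beta)\det(sI-A-FG).
$$

The relations $\mathbf 1^\top G=-\mathbf 1^\top A$ and $\beta(1-b)=bs$ give

$$
sI-A-FG=(I-b\,\mathbf e\mathbf 1^\top)(sI-A_0-KG).
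$$

The first factor has determinant $s/(s+\beta)$, so

$$
\det(sI-\mathcal A)=s\,(s+\omega)^{kN}\det(sI-A_0-KG).
$$

For $\operatorname{Re}s\ge-\gamma$ we have $0<|\zeta|\le2$. By Lemma 3, the only eigenvalue of $\mathcal A$ in this half-plane is a simple one at $0$. Hence $e^{t\mathcal A}=\bar X\mathbf 1^\top+O(e^{-\gamma t})$ for some vector $\bar X$. Variation of constants gives $X(t)=\bar X+O(e^{-\gamma t})$, uniformly in the initial state. Together with (5), this proves the theorem. ∎

### C. Imitating stance by instantaneous resets

Throughout this subsection, $\Theta=\infty$. An *$\varepsilon$-trap* is a point $x\in D$ together with a Borel *zone* $Z\subset\Gamma$ such that

$$
\bar\tau(x)\le\varepsilon,\qquad \phi(x)+\mathbb P_x[x_\tau^-\notin Z]\le\varepsilon\,\bar\tau(x).
$$

**Lemma 4 (Traps).** *There is $z_*\in\Gamma$ such that, for all $r,\varepsilon>0$, some $\varepsilon$-trap has a zone $\{z\in\Gamma:r'\le|z-z_*|<r\}$ with $r'>0$.*

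*Proof.* Choose $x_n\to z_*$ with $\phi(x_n)/\bar\tau(x_n)\to0$. Necessarily $z_*\in\Gamma$, so $\bar\tau(x_n)\to0$. Apply (F3) to the probability of landing outside $B(z_*,r)$ and the probability of meeting a fixed closed ball in $D$. By (2), the former is $O(\phi(x_n))=o(\bar\tau(x_n))$ at $x_n$. Fix a large $n$. Since $z_*$ is hit with probability zero, the probability of landing in $B(z_*,r')$ from $x_n$ tends to zero with $r'$. ∎

Reusing $r'$ as the next $r$, we obtain any number of traps with disjoint zones in any ball around $z_*$.

A *timer* consists of two traps $(x,Z)$ and $(x',Z')$ with disjoint zones, and a number $p\in(0,1)$. Its *routine* is a geometric number of independent flights from $x$, with mean $1/p$, followed by one flight from $x'$. The routine *fails* if one of these flights lands outside the zone of its starting point.

**Lemma 5 (Timers).** *For all $\omega,r,\varepsilon>0$ there is a timer with the following properties. Its zones lie in $B(z_*,r)$ at positive distance from $z_*$, and $\bar\tau(x')\le\varepsilon$. Its routine fails with probability at most $\varepsilon$. The duration of the routine is within $\varepsilon$, in total variation, of the exponential law of rate $\omega$.*

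*Proof.* First choose $(x',Z')$ such that $\bar\tau(x')$, $\omega\bar\tau(x')$ and the probability of missing $Z'$ are all at most $\varepsilon/2$. The duration $\tau'$ of a flight from $x'$ has a density, since $\mathbb P_{x'}[\tau>t]$ is smooth for $t>0$. Adding $\tau'$ to an independent exponential time changes the law of that time by at most $\omega\bar\tau(x')$.

Next let $(x,Z)$ be an $\varepsilon_1$-trap whose zone is closer to $z_*$, set $p=\omega\bar\tau(x)$, and let $\varepsilon_1\to0$. The expected number of flights from $x$ that miss $Z$ is at most $\varepsilon_1/\omega$. By (2), $\mathbb E_x[\tau;\tau>h]=o(\bar\tau(x))$ for each $h>0$. Hence, for each $s>0$,

$$
L(s):=\mathbb E_x[e^{-s\tau}]=1-(s+o(1))\,\bar\tau(x).
$$

The total duration of the flights from $x$ has Laplace transform $pL/(1-(1-p)L)$, which tends to $\omega/(s+\omega)$. So this duration converges weakly to the exponential law. Convolution with the fixed density of $\tau'$ turns weak convergence into convergence in total variation, because translation is continuous in $L^1$. ∎

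**Lemma 6 (Imitation).** *For every $\gamma>0$, some reset kernel has $\gamma(Q)\ge\gamma$.*

*Proof. Step 1 (parameters).* Take the stance controller of Theorem 3 for the rate $\gamma+1$. Choose $T$ so large that, with $\varepsilon=e^{-\gamma(T+3)}/30$,

$$
\|\mathrm{Law}(y_t)-\pi\|\le\varepsilon\quad\text{for all }t\ge T\text{ and all }y_0 .
$$

Increase $\omega$ until $e^{-\omega}\le\varepsilon$, adding self-transitions to the $\Lambda_m$ so that the law of $y_t$ is unchanged. Choose $N$ such that a Poisson variable of mean $\omega(T+2)$ is at least $N$ with probability at most $\varepsilon$.

Choose a compact set $K\subset D$ containing $\{\bar\tau\ge\varepsilon\}$, and laws $\Lambda_m'$ on $\mathcal M\cup K$ within $\varepsilon/N$ of $\Lambda_m$. By (F3) and Dini's theorem, there is $r>0$ such that flights from $K$ land in $B(z_*,r)$ with probability at most $\varepsilon/N$. For each mode $m$, take a timer $(x_m,Z_m,x_m',Z_m',p_m)$ of rate $\omega$ and accuracy $\varepsilon/N$, with all zones disjoint and inside $B(z_*,r)$.

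*Step 2 (the kernel).* Put $\iota(m)=x_m$ for modes and $\iota(y)=y$ for $y\in D$. At a contact $z$, the kernel $Q$ acts as follows.

- If $z\in Z_m$, reset to $x_m'$ with probability $p_m$, and to $x_m$ otherwise.
- If $z\in Z_m'$, draw $y$ from $\Lambda_m'$ and reset to $\iota(y)$.
- If $z$ lies in no zone, reset to $x_{J(z)}$.

This kernel depends only on $z$ and has positive margin. Call a point *good* if it lies in $K$ or is one of the $x_m$.

*Step 3 (good initial states).* Let $x_0=\iota(y_0)$ be good and let $t\in[T,T+2]$. The execution under $Q$ consists of timer routines and of *free* flights that start in $K$, until it *derails*. By this we mean that a routine fails or a free flight lands in a zone.

Let $S=t$ if a free flight is in progress at time $t$. Otherwise let $S$ be the end of the routine in progress. Set $S=\infty$ if the execution derails first. Define $S$ for the stance process in the same way, with phases in place of routines.

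Couple the two processes one piece at a time. Except with probability $\varepsilon$, the stance process uses at most $N$ phases and $N$ flights up to time $S$. A phase and its final draw can be matched with a successful routine and its draw with error at most $3\varepsilon/N$. A flight can be matched with error at most $\varepsilon/N$. Hence the laws of $(S,x_S)$ and $(S,\iota(y_S))$ differ by at most $5\varepsilon$.

Define a sub-Markov kernel $\Psi$ by $\Psi(y,\cdot)=P_1^Q(y,\cdot)$ for $y\in D$, and

$$
\Psi(m,\cdot)=\int_0^1\omega e^{-\omega s}\int P^Q_{1-s}(\iota(y),\cdot)\,\Lambda_m(dy)\,ds .
$$

Phases are memoryless, so for the stance process

$$
\mathbb E\big[P^Q_{t+1-S}(\iota(y_S),\cdot);\,S\le t+1\big]=\mathrm{Law}(y_t)\Psi .
$$

This is within $\varepsilon$ of $\pi\Psi$. Under $Q$, the event $\{S>t+1\}$ has probability at most $6\varepsilon$. The strong Markov property at $S$ therefore gives

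$$
\|P^Q_{t+1}(x_0,\cdot)-\pi\Psi\|\le12\varepsilon. \tag{6}
$$

*Step 4 (all initial states).* If $x_0$ is not good, then $\bar\tau(x_0)<\varepsilon$. So the first contact occurs by time $1$, except with probability $\varepsilon$. The reset lands at a good point or at some $x_m'$. From $x_m'$, except with probability $2\varepsilon$, the next contact occurs within one time unit and lies in $Z_m'$, and then the reset lands at a good point.

Thus a good point is reached by time $2$ with probability at least $1-3\varepsilon$. By (6), $\|P_{T+3}^Q(x_0,\cdot)-\pi\Psi\|\le15\varepsilon$ for every $x_0\in D$. Hence $d_Q(T+3)\le e^{-\gamma(T+3)}$, and (1) gives $\gamma(Q)\ge\gamma$. ∎

### D. Proof of the Main Theorem

*Proof of Theorem 1. Step 1 (certificates).* If $\Theta<\infty$, take $U$ from (3) with $\theta=\Theta$. Then $V=2(2\Theta-U)/\lambda_1$ is a policy-independent certificate with target $K_{1/(4\Theta)}$.

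Conversely, let $V$ be such a certificate. It equals a constant $v_0$ on $\Gamma$. Let $h(x)$ be the probability that a flight from $x$ meets $\mathcal X_t$. By Dynkin's formula for $v_0-V$, the mean time until the flight ends or meets $\mathcal X_t$ is at most $v_0h(x)$. Therefore

$$
\bar\tau\le(v_0+\max\bar\tau)\,h, \tag{7}
$$

and (2) gives $\Theta<\infty$. This proves (I)(a) and (II)(a).

*Step 2 (the case $\Theta<\infty$).* By Lemma 1, there is $\eta$ such that every policy reaches $K_\eta$ within one time unit with probability at least $1/2$, from every state. Apply this at time $T-2$, conditionally on the past. By (F1), $p_s(y,\cdot)\ge cq$ for $y\in K_\eta$ and $s\in[1,2]$. This proves (I)(c). It also gives $d_Q(2)\le1-c$, which is the lower bound in (I)(b). The upper bound is Theorem 2.

From now on $\Theta=\infty$. Lemma 6 gives $\sup_Q\gamma(Q)=\infty$.

*Step 3 (small rates).* Fix $s_0\in(0,\lambda_1/2]$. Take $\varepsilon$-traps $(x_1,Z_1)$ and $(x_2,Z_2)$ with disjoint zones, and enlarge $Z_2$ to $\Gamma\setminus Z_1$. Let $Q$ send $Z_j$ to $x_j$. The $2\times2$ matrix

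$$
M_{ij}(s)=\mathbb E_{x_i}[e^{s\tau};\,x_\tau^-\in Z_j]
$$

has positive entries, by the strong maximum principle, and hence real eigenvalues. At $s=0$ the smaller eigenvalue is less than $1$.

At $s=s_0$, row $i$ sums to at least $1+s_0\bar\tau(x_i)$. By (2), its off-diagonal entry is at most $C\varepsilon\bar\tau(x_i)$. For small $\varepsilon$, Gershgorin's theorem puts both eigenvalues above $1$. So $M(s)w=w$ for some $s\in(0,s_0)$ and some real vector $w\ne0$.

The bounded function $v(x)=\sum_jw_j\mathbb E_x[e^{s\tau};x_\tau^-\in Z_j]$ satisfies $v(x_j)=w_j$. Hence $e^{st}v(x_t)$ is a martingale across contacts, and $P_t^Qv=e^{-st}v$. In particular $v$ is not constant, so $\gamma(Q)\le s<s_0$. This completes (II)(b).

*Step 4 (steering).* Choose a smooth, compactly supported density $\mu'$ close to $\mu$. Choose $h<T$ such that $P_s^*\mu'$ is close to $\mu'$ for all $s\le h$. Let $x$ be the point of an $\varepsilon_1$-trap. The policy resets to $x$ before time $T-h$, and draws from $\mu'$ from then on.

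By Wald's identity and the Markov property at time $T$, the expected number of flights launched from $x$ by time $T$ is at most

$$
(T+\max\bar\tau)/\bar\tau(x). \tag{8}
$$

By (2), the probability that one of them lasts longer than $h$ is at most $C_h(T+\max\bar\tau)\varepsilon_1$. Outside this event, every execution with a contact before $T$ has one in $[T-h,T]$. Given the first such contact, the law of $x_T$ is close to $\mu'$ by the choice of $h$. Taking $\varepsilon_1$ small proves (II)(c). ∎

*Proof of Corollary 1.* If $\Theta<\infty$, apply (I)(c) on consecutive intervals of length $2$. If $\Theta=\infty$, always reset to the point of an $\varepsilon$-trap. By (2) and (8), the flights after the first one meet $\mathcal X_u$ by time $T$ with probability $O(\varepsilon)$. No policy affects the first flight. ∎

## IV. EXAMPLES

### A. Example 1: Smooth Guards

*System.* Let Assumption 1 hold, and let $\Gamma$ be of class $C^2$, as the regular level sets of [1] are.

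*Results.* The boundary gradient estimate and Hopf's lemma [17] give $\bar\tau\le C\varrho$ and $\phi\ge c\varrho$, so $\Theta<\infty$. Instantaneous memoryless resets therefore obey a speed limit that does not depend on their margin, while stance controllers obey none. By [10, Thm. 3.1] and (2), the same holds for Brownian motion in a domain with Lipschitz constant below $1/\sqrt{l-1}$.

### B. Example 2: Brownian Motion in a Polygon

*System.* Let $\mathcal L=\frac12\Delta$, and let $D$ be the interior of a simple planar polygon.

**Corollary 2.** *For this system, $\Theta<\infty$ if and only if every interior angle exceeds $\pi/2$.*

*Proof.* Away from the vertices, $\bar\tau$ and $\phi$ are both comparable to $\varrho$. Near a vertex of angle $\Omega$, use polar coordinates on a small sector $\{r<r_0,\ 0<\vartheta<\Omega\}$ with $r_0\le1$. Put $k=\pi/\Omega$ and $H=r^k\sin k\vartheta$. The function $H$ is harmonic and is comparable to $\varrho$ on the arc $r=r_0$. Since $\phi$ is superharmonic, $\phi\ge cH$ in the sector.

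Suppose that $k<2$. Choose $k'\in(k,2)$ and set

$$
w=r^{k'}\big(B\sin k\vartheta-\vartheta(\Omega-\vartheta)\big).
$$

For large $B$ we have $0\le w\le BH$ and

$$
\Delta w=r^{k'-2}\big(B(k'^2-k^2)\sin k\vartheta+2-k'^2\vartheta(\Omega-\vartheta)\big)\ge2 .
$$

So $\bar\tau+w$ is subharmonic, vanishes on the two sides, and is at most $CH$ on the arc. The maximum principle gives $\bar\tau\le CH\le C'\phi$ in the sector. If every vertex has $k<2$, then $\Theta<\infty$.

Now suppose that some vertex has $k\ge2$ and that $\Theta<\infty$. Then (7) holds. The function $h$ in (7) is harmonic near the vertex and vanishes on the sides. After decreasing $r_0$, we get $\bar\tau\le Ch\le C'H$ in the sector.

The map $z\mapsto z^k$ sends the sector onto a half-disc. The Green function of the half-disc shows that the Green function of the sector is at least $c(|x|/|y|)^k$ when $x$ is on the bisector, the angle of $y$ is in $[\Omega/3,2\Omega/3]$, and $2|x|\le|y|\le r_0/2$. Integrating in $y$ gives, on the bisector,

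$$
\frac{\bar\tau(x)}{H(x)}\ge c\int_{2|x|}^{r_0/2}r^{1-k}\,dr\to\infty\qquad(x\to0).
$$

This is a contradiction. ∎

*Results.* In every triangle and every quadrilateral, memoryless resets achieve arbitrarily large mixing rates, and time-dependent resets steer the law as in Theorem 1(II)(c). In a regular polygon with five or more sides, neither is possible.

## REFERENCES

[1] T. Xia and R. K. Cosner, "Reach-avoid certificates for contact-based stochastic hybrid systems," arXiv:2610.17308, 2026.

[2] J. Hu, J. Lygeros, and S. Sastry, "Towards a theory of stochastic hybrid systems," in *Hybrid Systems: Computation and Control*, 2000.

[3] I. Grigorescu and M. Kang, "Brownian motion on the figure eight," *J. Theoret. Probab.*, vol. 15, 2002.

[4] I. Ben-Ari and R. G. Pinsky, "Ergodic behavior of diffusions with random jumps from the boundary," *Stochastic Process. Appl.*, vol. 119, 2009.

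[5] Y. J. Leung, W. V. Li, and Rakesh, "Spectral analysis of Brownian motion with jump boundary," *Proc. Amer. Math. Soc.*, vol. 136, 2008.

[6] M. Kolb and A. Wübker, "On the spectral gap of Brownian motion with jump boundary," *Electron. J. Probab.*, vol. 16, 2011.

[7] J. Peng and W. V. Li, "Diffusions with holding and jumping boundary," *Sci. China Math.*, vol. 56, 2013.

[8] S. Nikitin, "Diffusions with resetting boundaries: ergodic control and renewal optimization," arXiv:2606.22990, 2026.

[9] R. Atar, S. Athreya, and Z.-Q. Chen, "Exit time, Green function and semilinear elliptic equations," *Electron. J. Probab.*, vol. 14, 2009.

[10] M. Bieniek, K. Burdzy, and S. Finch, "Non-extinction of a Fleming-Viot particle model," *Probab. Theory Related Fields*, vol. 153, 2012. Theorem numbers refer to arXiv:0905.1999.

[11] I. Grigorescu and M. Kang, "Immortal particle for a catalytic branching process," *Probab. Theory Related Fields*, vol. 153, 2012.

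[12] M. Boyle and D. Handelman, "The spectra of nonnegative matrices via symbolic dynamics," *Ann. of Math.*, vol. 133, 1991.

[13] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[14] C. A. O'Cinneide, "Characterization of phase-type distributions," *Stochastic Models*, vol. 6, 1990.

[15] P. Kim and R. Song, "Intrinsic ultracontractivity of non-symmetric diffusion semigroups in bounded domains," *Tohoku Math. J.*, vol. 60, 2008.

[16] D. G. Aronson, "Non-negative solutions of linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 22, 1968.

[17] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[18] A. Ancona, "Principe de Harnack à la frontière et théorème de Fatou pour un opérateur elliptique dans un domaine lipschitzien," *Ann. Inst. Fourier*, vol. 28, 1978.

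[19] N. Aronszajn, "A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order," *J. Math. Pures Appl.*, vol. 36, 1957.

[20] H. König, *Eigenvalue Distribution of Compact Operators*. Birkhäuser, 1986.
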